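\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,natbib,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{co}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
\section*{Black-box robustification for mixing time series,\\ with the sharp contamination exponent}
\end{center}

\begin{abstract}
We give a procedure that protects an estimator computed from dependent data against arbitrary contamination, using only its values on intervals of consecutive observations. Suppose that the data are strongly mixing at rate $k^{-a}$, and that the estimator, with values in a separable Banach space, is an average of near-epoch dependent terms with $p$ moments up to an error $O_P(n^{-\rho})$. Let $\kappa^*=\min\{\rho,\frac{a}{a+1}\frac{p-1}{p}\}>\frac12$. For every $\gamma<1-1/(2\kappa^*)$ the procedure preserves the root-$n$ limit law under $n^\gamma$ adversarial replacements. Under these assumptions no estimator attains a larger exponent. When the assumptions hold uniformly over a stationary model, the output is asymptotically the ergodic average of one bounded function that does not depend on the unknown law. In finite dimensions it therefore stays asymptotically normal, around a nearby value, when a fixed fraction of the data is contaminated, provided the contaminated series is stationary with summable mixing coefficients. We also treat real-valued uniformly asymptotically normal estimators that have no expansion, and arbitrarily dependent data under moment bounds on the remainder.\\\\
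\textbf{Keywords:} robust estimator, time series, strong mixing, adversarial contamination, asymptotic normality, efficiency
\end{abstract}
\tableofcontents

\section{Introduction}

This paper shows how to robustify an estimator, treated as a black box, when the observations are dependent, and determines how much contamination can be tolerated. The starting point is the Quantile-of-Estimators (QoE) of \citet{PR}. They split an i.i.d.\ sample into blocks, apply the initial estimator to each block, and take a quantile of the results. Under the usual Berry--Esseen rate the output is asymptotically normal in the presence of $o(n^{1/4})$ arbitrary outliers. For the median of a real-valued asymptotically normal estimator, the variance is multiplied by $\pi/2$. Statistics for stochastic processes is one of their motivations, but their theory is for independent data, and in $C[0,1]$ it gives convergence of finite-dimensional distributions when the number of blocks grows.

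Dependence creates two difficulties. The observations cannot be permuted or subsampled at random, since the initial estimator makes sense only on intervals. Also, a single outlier can distort the contribution of many later observations, as it does for the residuals of a moving average. The second effect changes the answer. Suppose that
\[
Z_n=\frac1n\sum_{t=1}^n\xi_t+O_P(n^{-\rho}),
\]
where the $\xi_t$ are unknown, have $p$ moments, and are near-epoch dependent of order $\rho$ on a sequence with strong mixing coefficients $O(k^{-a})$. Put
\begin{equation}\label{exponent}
\kappa^*=\min\Big\{\rho,\ \frac{a}{a+1}\cdot\frac{p-1}{p}\Big\},\qquad \gamma^*=1-\frac{1}{2\kappa^*}.
\end{equation}
For $0<\gamma<\gamma^*$ we construct an estimator that, computed from data with $n^\gamma$ outliers, differs by $o_P(n^{-1/2})$ from the value of $Z_n$ on the clean data. No efficiency is lost, and the result holds in norm in every separable Banach space. For $\gamma>\gamma^*$ there is a model satisfying the same assumptions on which no estimator is even root-$n$ consistent.

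The factor $a/(a+1)$ is the price of dependence. The average of a known bounded function of one observation tolerates $o(\sqrt n)$ outliers whatever the dependence. For a general estimator with $\rho=1$ and all moments, the exponent is only $(a-1)/(2a)$. When $\rho>1/2$ and $p>2$, we have $\gamma^*>0$ exactly when $a>p/(p-2)$, which is Ibragimov's condition for the central limit theorem.

Our second contribution is a representation. The terms $\xi_t$ depend on the unknown law and are usually unbounded. If the assumptions hold uniformly over a stationary model, they can be replaced by $g(X_t,X_{t+1},\dots)$, where $g$ is bounded, has polynomially decaying memory, and is the same for all laws in the model. This gives a limit theory when a fixed fraction of the series is contaminated, as in the models of \citet{Huber} and \citet{MY}.

Robustness for time series has a long history. \citet{Kunsch} and \citet{MY} develop influence functions, and \citet{BFY} develop qualitative robustness. \citet{MPY} construct ARMA estimators that limit the propagation of outliers, and \citet{FMSY} prove asymptotic normality of MM-estimators for mixing observations. Recently \citet{LT} have analysed the median-of-means under strong mixing and adversarial contamination, and \citet{YS} have studied subsample-based estimation under contamination in dynamic models. These works concern particular classes of estimators. Black-box results are available for independent data. Besides \citet{PR} we mention \citet{Minsker} on merging block estimators and, in differential privacy, \citet{NRS} and \citet{SS}. We know of no earlier black-box result for dependent data that preserves the limit law up to the optimal contamination exponent.

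Several ingredients have precedents. Comparing an estimator with the average of its two half-sample versions is standard in multilevel Monte Carlo \citep{Giles,BG}. \citet{CD} control sensitivity by recursively projecting the value of a function towards its values on smaller data sets, using all subsets of the sample. Averaging over shifts of a dyadic grid is the device of \citet{CoD}. The error recursion we analyse resembles that of \citet{DR}. Finally, the second term in $\kappa^*$ equals $1-1/r$ with $r=(a+1)p/(a+p)$, the exponent in the Fuk--Nagaev inequality for mixing sequences \citep{Rio}.

Section \ref{S2} defines the procedure. Section \ref{S3} contains the main results, together with versions that need no expansion or no mixing. They rest on the properties collected in Section \ref{S4}. All proofs are in the Appendix.

\section{The Cascade-of-Estimators}\label{S2}

Observations take values in a measurable space $\mathcal S$, and $\X$ is a separable Banach space with norm $\|\cdot\|$. We write $\|\xi\|_q=(\E\|\xi\|^q)^{1/q}$. The initial estimator is a sequence of measurable maps $Z_n:\mathcal S^n\to\X$. Intervals are intervals of integers, and $Z_I$ is the initial estimator applied to the observations indexed by $I$.

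A \emph{block of level $j$} is an interval of length $2^j$, in any position. For $j\ge1$ the two halves of a block $B$ are denoted by $B'$ and $B''$. The blocks obtained by repeated halving, together with $B$ itself, are its \emph{descendants}. Let $\clip_r(v)=v\min\{1,r/\|v\|\}$, with $\clip_r(0)=0$.

Fix positive summable \emph{radii} $\tau_0,\tau_1,\dots$. For a block $B$ of level $j$ define recursively
\begin{equation}\label{rec}
M_B=\tfrac12(K_{B'}+K_{B''}),\qquad D_B=\clip_{\tau_j}(Z_B-M_B),\qquad K_B=M_B+D_B,
\end{equation}
with $M_B=0$ at level $0$. Thus $K_B$ starts from the average of the two half-block values and moves towards $Z_B$ by at most $\tau_j$. The \emph{Cascade-of-Estimators} (CoE) and its associated function are
\[
T_n=\frac1n\sum_{B\subset[1,n]}D_B,\qquad g(x_1,x_2,\dots)=\sum_{j\ge0}D_{[1,2^j]},
\]
where the first sum is over all blocks of all levels. Computing $T_n$ takes at most $n(1+\log_2n)$ evaluations of the initial estimator.

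The sensitivity of $T_n$ is measured by the increasing concave function
\[
\omega(\varepsilon)=\sum_{j\ge0}\tau_j\min\{1,2^j\varepsilon\}.
\]
We mostly use the \emph{power radii} $\tau_j=\lambda2^{-\kappa j}$, with $\lambda>0$ and $\kappa\in(0,1)$. Summing two geometric series then gives $\omega(\varepsilon)\le C_\kappa\lambda\varepsilon^\kappa$.

\section{Robustness of the CoE estimator}\label{S3}

Let $X=(X_1,X_2,\dots)$ be the clean data. An \emph{$l$-contamination} of $X_1,\dots,X_n$ is any $\tilde X\in\mathcal S^n$ that differs from it in at most $l$ places. The places and the new values may depend on the whole sample and on the procedure.

Given $\sigma$-fields $(\F_t)_{t\in\mathbb Z}$, let $\F_I$ be generated by $\F_t$, $t\in I$, and let
\[
\alpha(k)=\sup\big\{|\PP(F\cap G)-\PP(F)\PP(G)|:\ t\in\mathbb Z,\ F\in\F_{(-\infty,t]},\ G\in\F_{[t+k,\infty)}\big\}.
\]
In the next two assumptions $a>0$, $p>1$, $\rho\in(0,1]$ and $A$ are finite constants.

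\begin{ass}[Mixing]\label{A1}
Each $X_t$ is $\F_t$-measurable, and $\alpha(k)\le Ak^{-a}$ for all $k\ge1$.
\end{ass}

\begin{ass}[Expansion]\label{A2}
There are $\X$-valued random variables $\xi_t$ with $\|\xi_t\|_p\le A$ such that the following hold, with $\Xi_I=\sum_{t\in I}\xi_t$.
\\\textnormal{(i)} For all $t$ and $k\ge0$ there is an $\F_{[t-k,t+k]}$-measurable $\xi_{t,k}$ with $\|\xi_t-\xi_{t,k}\|_p\le A(k+1)^{-\rho}$.
\\\textnormal{(ii)} There is a function $h$, with $h(u)\to0$ as $u\to\infty$, such that for all intervals $I$ and all $u>0$,
\[
\PP\big(\|Z_I-\Xi_I/|I|\|>u|I|^{-\rho}\big)\le h(u).
\]
\end{ass}

Typically $\xi_t$ is the parameter plus an influence term. Condition (i) is trivial if $\xi_t$ is a function of $X_t$. If $(X_t,\xi_t)$ is stationary, (ii) says only that the remainder is $O_P(n^{-\rho})$, so $Z_n$ need not have any moments. Stationarity is not assumed unless stated. Nothing is assumed about the behaviour of $Z_n$ on contaminated data.

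\subsection{The sharp contamination exponent}\label{S31}

\begin{thm}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold, and use power radii with $\kappa\le\rho$ and $\kappa<\frac a{a+1}\frac{p-1}p$. There are $\lambda_0$ and $C$, depending only on $\kappa,a,p,A,h$, with the following property. For all $\lambda\ge\lambda_0$ and all $n$ there is a random variable $\Gamma_n\ge0$ with $\E\Gamma_n\le C$ such that, for every $l$ and every $l$-contamination $\tilde X$,
\[
\max_{k\le n}\big\|kT_k(\tilde X)-\Xi_{[1,k]}\big\|\le\lambda n^{1-\kappa}\,(\Gamma_n+Cl^\kappa).
\]
\end{thm}

By letting $\lambda$ grow slowly we obtain a procedure whose only input, apart from the initial estimator, is the amount of contamination to be tolerated.

\begin{co}\label{C1}
Given $\gamma\in(0,1/2)$, use power radii with $\kappa=1/(2-2\gamma)$ and $\lambda=\log n$. Let Assumptions \ref{A1} and \ref{A2} hold with $\gamma^*>\gamma$, and let $l_n=O(n^\gamma/\log^2n)$. Then
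\[
\sqrt n\,\|T_n(\tilde X)-Z_n(X)\|\stackrel{p}{\to}0
\]
uniformly over all $l_n$-contaminations. In particular, if $\sqrt n(Z_n(X)-\theta)\stackrel d\to G$ in $\X$, then $\sqrt n(T_n(\tilde X)-\theta)\stackrel d\to G$ in $\X$.
\end{co}

Every exponent below $\gamma^*$ is therefore attained. The converse applies to all estimators, including those designed for the model at hand, and the failure occurs at a fixed law.

\begin{thm}\label{T2}
Let $a,p,\rho$ be such that $\kappa^*>1/2$. There are a countable $\mathcal S$, a real-valued estimator $Z_n$, a family $\{P_b\}$ of stationary laws with parameters $\theta_b$, and functions $f_b$, with the following properties.
\\\textnormal{(i)} Assumptions \ref{A1} and \ref{A2} hold under each $P_b$ with the same $A$ and $h$, with $\F_t=\sigma(X_t)$ and $\xi_t=f_b(X_t)$. Moreover $\E\xi_t=\theta_b$, and $\sqrt n(Z_n-\theta_b)$ has a nondegenerate centred normal limit.
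\\\textnormal{(ii)} For every estimator $\hat\theta_n$ and every $\gamma\in(0,1)$ there are $b$, $c>0$ and $n^\gamma$-contaminations $\tilde X$ such that
\[
\limsup_{n\to\infty}P_b\Big(|\hat\theta_n(\tilde X)-\theta_b|\ge \frac{c\,n^{-(1-\gamma)\kappa^*}}{\log^2n}\Big)\ge\frac12 .
\]
In particular, if $\gamma>\gamma^*$ then $\sqrt n(\hat\theta_n(\tilde X)-\theta_b)$ is not tight.
\end{thm}

\begin{rem}
These results determine the exponent, but not the logarithmic factors at $\gamma=\gamma^*$. We have not optimized the constants, and $T_n$ is not equivariant.
\end{rem}

\begin{exmp}[Independent observations]
If the $X_t$ are independent and $\xi_t$ is a function of $X_t$, then $a$ is arbitrary. Every exponent below $\min\{1-\frac1{2\rho},\frac{p-2}{2p-2}\}$ is attained. For $\rho=1$ this is $1/4$ when $p=3$, as for the QoE but without the factor $\pi/2$, and it tends to $1/2$ as $p\to\infty$.
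\end{exmp}

\begin{exmp}[ARMA models]
Let $Z_n$ be the maximum likelihood estimator in a causal, invertible and identifiable Gaussian ARMA model. The process is geometrically mixing. The score at time $t$ is a quadratic function of the present and past with geometrically decaying coefficients, and the usual Taylor expansion has remainder $O_P(1/n)$. Hence $\rho=1$, and $a$ and $p$ are arbitrary. For every $\gamma<1/2$ the CoE can be tuned to be fully efficient under $n^\gamma$ outliers.
\end{exmp}

\subsection{Contamination of a fixed fraction}\label{S32}

\begin{thm}\label{T3}
Let $\mathcal P$ be a family of stationary laws satisfying Assumptions \ref{A1} and \ref{A2} with the same $a,p,\rho,A,h$, and with $\E_P\xi_t=\theta(P)$ for all $t$. Fix $\kappa$ and $\lambda\ge\lambda_0$ as in Theorem \ref{T1}.
\\\textnormal{(i)} For every $P\in\mathcal P$ we have $\E_Pg(X)=\theta(P)$ and
\[
\E_P\Big\|\frac1n\sum_{t=1}^n\big(g(X_t,X_{t+1},\dots)-\xi_t\big)\Big\|\le C\lambda n^{-\kappa}.
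\]
\textnormal{(ii)} If $X$ has law $P\in\mathcal P$ and $\tilde X$ is any process with $\PP(\tilde X_t\ne X_t)\le\varepsilon$ for all $t$, then $\|\E g(\tilde X)-\theta(P)\|\le C\lambda\varepsilon^\kappa$.
\\\textnormal{(iii)} Let $\X=\mathbb R^d$ and $\kappa>1/2$. For every stationary process $\tilde X$ with summable strong mixing coefficients, $\sqrt n\,(T_n(\tilde X)-\E g(\tilde X))$ has a centred, possibly degenerate, normal limit.
\end{thm}

In (ii) and (iii) the outliers may be asymmetric, occur in patches, and depend on the clean data. The initial estimator need not converge under $\tilde X$.

\begin{rem}
Part (i) has a converse. By Lemma \ref{L1}, $g$ is bounded and varies by $O(m^{-\kappa})$ once its first $m$ arguments are fixed. Given any such measurable $g$ and a point $s\in\mathcal S$, the estimator $n^{-1}\sum_{t\le n}g(X_t,\dots,X_n,s,s,\dots)$ satisfies Assumption \ref{A2} with $\xi_t=g(X_t,X_{t+1},\dots)$, $\rho=\kappa$ and every $p$. So take a stationary model satisfying Assumption \ref{A1} uniformly, and $\kappa<a/(a+1)$. The parameters whose estimators can satisfy Assumption \ref{A2} uniformly, with $\rho=\kappa$ and every $p$, are exactly the expectations of such functions.
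\end{rem}

\subsection{Estimators without an expansion}\label{S33}

The next result assumes only uniform asymptotic normality, with no linear expansion and no rate of convergence to the limit. Let $d_L$ be the L\'evy distance, and let $\mathcal L_P$ denote the law under $P$.

\begin{thm}\label{T4}
Let $\X=\mathbb R$, and let $\mathcal P$ be a family of stationary laws satisfying Assumption \ref{A1} with the same $A$ and $a>1$. Suppose that $\theta$ and $\sigma\ge0$ are bounded functions on $\mathcal P$ and
\[
\sup_{P\in\mathcal P}d_L\big(\mathcal L_P(\sqrt n(Z_n-\theta(P))),\,N(0,\sigma^2(P))\big)\to0 .
\]
Then there are an estimator $V$, obtained by averaging truncated values of $Z$ over subintervals, and radii with $\omega(\varepsilon)=o(\sqrt\varepsilon)$, for which the CoE built from $V$ satisfies $\E_Pg(X)=\theta(P)$ on $\mathcal P$ and
\[
\sup_{P\in\mathcal P}d_L\big(\mathcal L_P(\sqrt n(T_n-\theta(P))),\,N(0,s_n^2(P))\big)\to0
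\]
for some $s_n(P)\in[0,\sigma(P)]$. This convergence persists under $l_n$-contamination for some $l_n\to\infty$, and $T_n$ is uniformly consistent under $l_n$-contamination for every $l_n=o(n)$.
\end{thm}

\subsection{Data without mixing}\label{S34}

If the remainder has moments, no assumption on the dependence is needed.

\begin{thm}\label{T5}
Let $q>1$, and let $(X_t,\xi_t)_{t\le n}$ have any joint law such that $\|\xi_t\|_q\le A$ and $\||B|Z_B-\Xi_B\|_q\le A|B|^{1/q}$ for all blocks $B\subset[1,n]$. Given $1\le l\le n$, use the radii $\tau_j=(n/l)^{1/q}2^{-j}$. There is a random variable $\Gamma\ge0$, with $\E\Gamma$ bounded in terms of $q$ and $A$, such that every $l$-contamination satisfies
\[
\max_{k\le n}\big\|kT_k(\tilde X)-\Xi_{[1,k]}\big\|\le\Gamma\, n\,(l/n)^{1-1/q}\log(2n).
\]
\end{thm}

\begin{exmp}[High-frequency data]
Let $X_t$ be $\sqrt n$ times the increment over $[(t-1)/n,t/n]$ of a continuous It\^o semimartingale with bounded drift and volatility. Let $Z$ be the realized bipower variation divided by the sample size, and let $\xi_t=|X_t||X_{t+1}|$. The remainder on a block is one boundary term, so Theorem \ref{T5} applies for every $q$. For $l=n^\gamma$ with $\gamma<1/2$, and $q$ large, the bound is $o_P(\sqrt n)$. Any root-$n$ functional limit theorem for the clean statistic in the supremum norm therefore holds for the contaminated CoE.
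\end{exmp}

\section{Continuity, representation, and self-correction}\label{S4}

The first two lemmas hold for every initial estimator, all radii and all data.

\begin{lem}\label{L1}
\textnormal{(i)} We have $\|g\|\le\omega(1)$. If $x$ and $y$ agree in their first $m$ coordinates, then $\|g(x)-g(y)\|\le2\omega(1/m)$.
\\\textnormal{(ii)} We have $\|T_n(x)-n^{-1}\sum_{t\le n}g(x_t,x_{t+1},\dots)\|\le\omega(1/n)$.
\\\textnormal{(iii)} If $x,y\in\mathcal S^n$ differ in at most $l$ places, then $\max_{k\le n}k\|T_k(x)-T_k(y)\|\le2n\,\omega(l/n)$.
\end{lem}

Let $J=\lfloor\log_2n\rfloor$. For $0\le u<2^J$, let $\mathcal D_u$ consist of the blocks in $[1,n]$ whose right endpoint is congruent to $u$ modulo their length. For $k\le n$, let $\Pi_{u,k}$ consist of the maximal members of $\mathcal D_u$ among those contained in $[1,k]$.

\begin{lem}\label{L2}
The family $\Pi_{u,k}$ is a partition of $[1,k]$ with at most two blocks of each level, and
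\[
kT_k=2^{-J}\sum_{u}\ \sum_{B\in\Pi_{u,k}}|B|K_B .
\]
\end{lem}

It remains to compare $|B|K_B$ with a reference family $(L_B)$ that is nearly additive. Clipping at level $j$ may cause errors of order $\tau_j$, far larger than the final accuracy. The point of \eqref{rec} is that higher levels repair these errors. For $B$ of level $j$ put $w_j=2^j\tau_j$ and
\[
r_B=|B|Z_B-L_B,\qquad d_B=L_B-L_{B'}-L_{B''},\qquad e_B=|B|K_B-L_B.
\]
Here and below, terms indexed by $B'$ or $B''$ are zero at level $0$. Call $B$ \emph{bad} if $\max\{\|r_B\|,\|d_B\|\}>w_j/5$, and define
\[
\zeta_B=\Big(2+\frac{\|d_B\|}{w_j}\Big)\mathbf 1_{\{B\text{ is bad}\}},\qquad Y_B=\frac{\|e_B\|}{w_j}\mathbf 1_{\{\|e_B\|>w_j/5\}}.
\]

\begin{lem}\label{L3}
If $\beta\le1$ and $w_{j-1}\le\beta w_j$ for all $j\ge1$, then $Y_B\le\beta(Y_{B'}+Y_{B''})+\zeta_B$ for every block $B$.
\end{lem}

In our applications $2\beta>1$, so this inequality alone allows errors to grow. They stay small because $Y_B$ is usually zero, and mixing prevents the nonzero values from occurring together.

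\begin{pro}\label{P1}
Let Assumption \ref{A1} hold, and let $\kappa\in(0,1)$ and $p,q>1$ satisfy
\begin{equation}\label{q}
\frac1p+\frac\kappa a<\frac1q<1-\kappa .
\end{equation}
Suppose that $\tau_j\ge2^{-\kappa}\tau_{j-1}$ for $j\ge1$ and $\sum_j\tau_j\le A\tau_0$. Suppose also that each $L_B$ is $\F_B$-measurable with $\|L_B\|_p\le A\tau_0|B|$. There is $z>0$, depending only on $\kappa,a,p,q,A$, such that $\sup_B\|\zeta_B\|_q\le z$ implies $\|e_B\|_q\le w_j$ for all $j$ and all blocks $B$ of level $j$.
\end{pro}

\section{Appendix}

Constants $C$ may change from line to line. We use two facts from \citet[Theorems 17.2.1 and 18.5.4]{IL}. First, real random variables bounded by $c_1$ and $c_2$, measurable with respect to $\F_{(-\infty,t]}$ and $\F_{[t+k,\infty)}$, have covariance at most $4c_1c_2\alpha(k)$ in absolute value. Second, for a bounded stationary real sequence with summable strong mixing coefficients, the centred partial sums divided by $\sqrt n$ have a variance that converges, and are asymptotically normal with that variance.

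\section*{Proofs of Section \ref{S31}}

\begin{proof}[Proof of Theorem \ref{T1}]
The condition $\kappa<\frac a{a+1}\frac{p-1}p$ is equivalent to $1/p+\kappa/a<1-\kappa$. We can therefore fix $q$ satisfying \eqref{q}, and then $q<p$. Let $L_B=\sum_{t\in B}\xi_{t,k(t)}$, where $k(t)$ is the distance from $t$ to the nearer endpoint of $B$. Then $L_B$ is $\F_B$-measurable and $\|L_B\|_p\le2A|B|$. Since $\kappa\le\rho$,
\begin{equation}\label{LX}
\|L_B-\Xi_B\|_p\le2A\sum_{k=1}^{|B|}k^{-\kappa}\le C|B|^{1-\kappa}.
\end{equation}
As $\Xi$ is additive, $\|d_B\|_p\le C|B|^{1-\kappa}=Cw_j/\lambda$, and this also holds at level $0$. By Assumption \ref{A2}(ii), \eqref{LX} and Markov's inequality,
\[
\PP(B\text{ is bad})\le h(\lambda/10)+C\lambda^{-p}.
\]
Hence $\|\zeta_B\|_q\le2\,\PP(B\text{ is bad})^{1/q}+C/\lambda$, which tends to zero uniformly in $B$ as $\lambda\to\infty$.

For $\lambda\ge1$ the other hypotheses of Proposition \ref{P1} hold with an enlarged $A$ that does not depend on $\lambda$. So for $\lambda\ge\lambda_0$ the proposition and \eqref{LX} give $\||B|K_B-\Xi_B\|_q\le C\lambda|B|^{1-\kappa}$ for all $B$. By Lemma \ref{L2}, on the clean data,
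\[
\max_{k\le n}\|kT_k-\Xi_{[1,k]}\|\le2^{-J}\sum_u\sum_{j\le J}2\max_{B\in\mathcal D_u,\ |B|=2^j}\||B|K_B-\Xi_B\|.
\]
Each inner maximum is over at most $n2^{-j}$ blocks, and is read as zero if there are none. The $L^q$ norm of the left side is thus at most
\[
C\lambda\sum_{j\le J}(n2^{-j})^{1/q}\,2^{(1-\kappa)j}\le C\lambda n^{1-\kappa},
\]
because $1/q<1-\kappa$. Let $\Gamma_n$ be that left side divided by $\lambda n^{1-\kappa}$. By Lemma \ref{L1}(iii), contamination adds at most $2n\omega(l/n)\le C\lambda n^{1-\kappa}l^\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
We have $1/2<\kappa<\kappa^*$, and $\log n\ge\lambda_0$ for large $n$. Since $(1-\gamma)\kappa=1/2$, Theorem \ref{T1} gives
\[
\sqrt n\,\|T_n(\tilde X)-\Xi_{[1,n]}/n\|\le\Gamma_n\,n^{1/2-\kappa}\log n+C(\log n)^{1-2\kappa}\stackrel p\to0 .
\]
Also $Z_n(X)-\Xi_{[1,n]}/n=O_P(n^{-\rho})$ with $\rho>1/2$.
\end{proof}

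\begin{proof}[Proof of Theorem \ref{T2}]
The index is $b=(b_1,b_2,\dots)\in\{0,1\}^{\mathbb N}$, and we set $b_0=0$. Let $(U_t)_{t\in\mathbb Z}$ be independent symmetric signs. Let $(H_t)_{t\in\mathbb Z}$ be an independent i.i.d.\ sequence with $\PP(H_t=j)=\pi_j$ for $j\ge1$ and any remaining mass at $0$. In both cases below,
\begin{equation}\label{cj}
\theta_b=\sum_{j\ge1}b_jc_j,\qquad c_j\ge j^{-2}\pi_j^{\kappa^*},
\end{equation}
the $\pi_j$ are geometric, and $X_t$ depends on $b$ only through its third coordinate $b_{H_t}$.

\emph{Case 1: $\kappa^*=\frac a{a+1}\frac{p-1}p$.} Let $\pi_j=2^{-(a+1)j}$, $v_j=j^{-2}2^{aj/p}$ and $v_0=0$. We think of $H_s=j$ as starting an episode of length $2^j$. Put
\[
N_{t,j}=\#\{s:\ t-2^j<s\le t,\ H_s=j\},\qquad X_t=\big(U_t,H_t,b_{H_t},(N_{t,j})_{j\ge1}\big),
\]
and $\xi_t=U_t+\sum_{j\ge1}b_jv_jN_{t,j}$, which is a function of $b$ and $X_t$. As $\E N_{t,j}=2^{-aj}$ is summable, almost surely only finitely many $N_{t,j}$ are nonzero, so the state space is countable. We have $\E\xi_t=\theta_b$ with $c_j=v_j2^{-aj}=j^{-2}\pi_j^{\kappa^*}$. A binomial variable with mean $\mu\le1$ has $p$th moment at most $C_p\mu$. Hence $\|\xi_t\|_p\le1+C\sum_jj^{-2}$.

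For the mixing rate, define $X'_t$, $t\ge k$, by ignoring episodes that start at times $s\le0$. This sequence is independent of $(X_t)_{t\le0}$. It differs from $(X_t)_{t\ge k}$ with probability at most $\sum_{j:2^j>k}2^j\pi_j\le Ck^{-a}$. Thus $\alpha(k)\le Ck^{-a}$.

The initial estimator counts the episodes that start inside the sample:
\[
Z_n=\frac1n\sum_{t=1}^n\big(U_t+b_{H_t}v_{H_t}\min\{2^{H_t},n-t+1\}\big).
\]
It is a function of $X_1,\dots,X_n$ alone. The variables $R_t=\sum_jv_j2^jN_{t,j}$ are finite, and their law depends on neither $t$ nor $b$. Since $|nZ_n-\Xi_{[1,n]}|\le R_0$, Assumption \ref{A2}(ii) holds with exponent $1$, hence with $\rho$. Further, $nZ_n$ is within $R_n$ of the sum of the i.i.d.\ variables $U_t+b_{H_t}v_{H_t}2^{H_t}$, which have mean $\theta_b$ and variance at least $1$. Their variance is finite, because $\sum_j\pi_jv_j^24^j=\sum_jj^{-4}2^{(1-a+2a/p)j}$ and $\kappa^*>1/2$ means $a(1-2/p)>1$. This gives the normal limit.

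\emph{Case 2: $\kappa^*=\rho$.} Let $\pi_j=2^{-j}$, $c_j=2^{-\rho j}$, $X_t=(U_t,H_t,b_{H_t})$ and $\xi_t=\theta_b+U_t$. The observations are i.i.d.\ and $\xi_t$ is bounded. Take
\[
Z_n=\frac1n\sum_{t=1}^nU_t+\sum_{j\in\{H_1,\dots,H_n\}}b_jc_j .
\]
The remainder has mean absolute value at most $\sum_j2^{-\rho j}\exp(-n2^{-j})\le Cn^{-\rho}$. This proves Assumption \ref{A2} and, since $\rho>1/2$, the normal limit.

\emph{Proof of (ii).} Let $j=j_n$ be the smallest positive index with $n\pi_j\le n^\gamma/2$. Then $\pi_j\asymp n^{\gamma-1}$ and $j\asymp\log n$. By Chebyshev's inequality, the event that $H_t=j$ for at most $n^\gamma$ times $t\le n$ has probability at least $1-2n^{-\gamma}$. On this event replace the third coordinate by $0$ at those times. Otherwise change nothing.

On this event, flipping $b_j$ leaves $\tilde X$ unchanged and moves $\theta_b$ by $c_j$. The error of $\hat\theta_n$ is therefore at least $c_j/2$ for one of the two values of $b_j$. Integrating over independent fair bits $b$ gives
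\[
\int P_b\big(|\hat\theta_n(\tilde X)-\theta_b|\ge c_{j_n}/2\big)\,db\ge\tfrac12-n^{-\gamma}.
\]
By the reverse Fatou lemma, the upper limit of the integrand is at least $1/2$ for some $b$. Now use \eqref{cj}.
\end{proof}

\section*{Proofs of Section \ref{S32}}

\begin{proof}[Proof of Theorem \ref{T3}]
The bound in (i) follows from Theorem \ref{T1} with $l=0$ and Lemma \ref{L1}(ii). By stationarity it implies $\|\E_Pg(X)-\theta(P)\|\le C\lambda n^{-\kappa}$ for all $n$, so $\E_Pg(X)=\theta(P)$.

For (ii), the two processes differ somewhere on $[1,2^j]$ with probability at most $\min\{1,2^j\varepsilon\}$. Hence $\E\|g(\tilde X)-g(X)\|\le2\omega(\varepsilon)$.

For (iii), by the Cram\'er--Wold device it suffices to consider a linear functional $\ell$ of norm one. Let $\Delta_{t,j}$ be $\ell(D_{[t,t+2^j-1]})$, computed from $\tilde X$, minus its mean. The covariance of $\Delta_{t,j}$ and $\Delta_{t+k,j}$ is at most $\tau_j^2$ in absolute value. For $k\ge2^j$ it is at most $4\tau_j^2\tilde\alpha(k-2^j+1)$, where $\tilde\alpha$ denotes the mixing coefficients of $\tilde X$. Therefore
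\[
\sup_n\Big\|n^{-1/2}\sum_{t\le n}\Delta_{t,j}\Big\|_2\le C2^{j/2}\tau_j,
\]
which is summable in $j$ because $\kappa>1/2$.

For fixed $m$ the sequence $\sum_{j\le m}\Delta_{t,j}$ is bounded and stationary, with summable mixing coefficients. Its normalized sums thus converge to some $N(0,\sigma_m^2)$. The last display shows that $(\sigma_m)$ is Cauchy, and that the levels above $m$ contribute an amount that tends to zero in $L^2$ as $m\to\infty$, uniformly in $n$. So the normalized sums over all levels converge to $N(0,\lim\sigma_m^2)$. Since $\sqrt n\,\omega(1/n)\to0$, Lemma \ref{L1}(ii) transfers this to $T_n$.
\end{proof}

\section*{Proofs of Section \ref{S33}}

\begin{proof}[Proof of Theorem \ref{T4}]
All limits in Steps 1--3 are uniform in $P\in\mathcal P$. Truncating $Z_n$ at $\sup|\theta|+1$ changes it with vanishing probability, so we assume that it is bounded.

\emph{Step 1: averaging over scales.} For a block $Q$ of level $i$, let $Z'_Q$ be $Z$ applied to $Q$ with its last $i$ observations removed. Put
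\[
U_Q=2^{i/2}(Z'_Q-\theta),\qquad \phi_Q=\clip_{R_i}(U_Q)-\E\clip_{R_i}(U_Q).
\]
For fixed $R$, the moments of $\clip_R(U_Q)$ approach the corresponding Gaussian moments as $i\to\infty$. We can therefore let $R_i\to\infty$ so slowly that
\[
U_Q-\phi_Q\stackrel p\to0,\qquad \E\phi_Q^2-\sigma^2\to0,\qquad\E\phi_Q^4-3\sigma^4\to0,\qquad R_i^4i^{-a}\to0 .
\]
Let $Q_1,\dots,Q_N$ be consecutive disjoint blocks of level $i$. The variables $\phi_{Q_m}$ depend on stretches of data separated by gaps of length $i$. By the covariance inequality, their mixed moments of order at most four differ by $O(R_i^4i^{-a})$ from those of independent copies. For fixed $N$ and $i\to\infty$ we get
\begin{equation}\label{mom}
\Big\|\sum_{m\le N}\phi_{Q_m}\Big\|_2\le(\sigma+o(1))\sqrt N,\qquad \Big\|\sum_{m\le N}\phi_{Q_m}\Big\|_4\le(2\sigma+o(1))\sqrt N .
\end{equation}

Let $k_0=1$ and $k_j-k_{j-1}\in\{0,1\}$, and let $\mu_j$ be the uniform distribution on $\{j-k_j+1,\dots,j\}$. For $B$ of level $j$ define
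\[
V_B=\sum_i\mu_j(i)\,2^{i-j}\sum_QZ'_Q,\qquad \Phi_i(B)=2^{i/2}\sum_Q\phi_Q,\qquad L_B=|B|\theta+\sum_i\mu_j(i)\Phi_i(B),
\]
where $Q$ runs over the level $i$ descendants of $B$. From now on $V$ is the initial estimator, so $r_B=|B|V_B-L_B$. If $k_j$ is eventually constant, then $2^{-j/2}r_B\stackrel p\to0$. By a diagonal argument we can let $k_j\to\infty$ so slowly that this remains true, that $j-k_j\to\infty$, and that \eqref{mom} holds uniformly over $j-k_j\le i\le j$ and $N\le4^{k_j}$.

Since $Z$ is bounded, $|L_B|$ and $|r_B|$ are at most $C|B|$. For $i<j$ the function $\Phi_i$ is additive over the halves of $B$, and $\sum_i|\mu_j(i)-\mu_{j-1}(i)|=2/k_j$. So \eqref{mom} gives
\begin{equation}\label{def}
\|L_B-|B|\theta\|_4\le C2^{j/2},\qquad \|d_B\|_4\le C2^{j/2}/k_j .
\end{equation}

\emph{Step 2: the radii.} Choose $\kappa\in(1/2,3/4)$ with $\kappa<a/(a+1)$. Then choose $q\in(2,4)$ and a large $p$ so that \eqref{q} holds. Let $\eta_0=1$, and let $\eta_j$ decrease to zero so slowly that
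\[
\eta_j\ge2^{1/2-\kappa}\eta_{j-1},\qquad k_j\eta_j\to\infty,\qquad 2^{-j/2}r_B/\eta_j\stackrel p\to0 .
\]
Set $\tau_j=\lambda\eta_j2^{-j/2}$. As $\eta_j\to0$, we have $\omega(\varepsilon)=o(\sqrt\varepsilon)$.

Let $z$ be the constant of Proposition \ref{P1}, which can be taken independent of $\lambda\ge1$. There is $j_1$ such that $\|\zeta_B\|_q\le z$ at all levels $j\ge j_1$, for all $\lambda\ge1$. Fix $\lambda$ so large that no block of level below $j_1$ is bad. The proposition gives
\begin{equation}\label{err}
\|e_B\|_q\le\lambda\eta_j2^{j/2}.
\end{equation}
By stationarity $\E K_B=\sum_{i\le j}\E D_{[1,2^i]}$, while $\E L_B=|B|\theta$. Letting $j\to\infty$ in \eqref{err} shows that $\E g(X)=\theta$.

\emph{Step 3: the variance.} Let $G_n=n(T_n-\theta)$. By Lemma \ref{L2}, $G_n$ is an average over $u$ of the sums $\sum_{B\in\Pi_{u,n}}|B|(K_B-\theta)$. Hence \eqref{def} and \eqref{err} give $\|G_n\|_q\le C\sqrt n$.

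Fix $m$ and put $j=J-m$. In each of these sums, the blocks of level below $j$ contribute at most $C2^{-m/2}\sqrt n$ in $L^2$. The other blocks tile an interval made of at most $n2^{-j}<2^{m+1}$ blocks of level $j$. Their contribution differs from the sum of $L_B-|B|\theta$ over these level $j$ blocks by a bounded number of terms $e_B$ and $d_B$, hence by $o(\sqrt n)$ in $L^2$. That last sum is a $\mu_j$-average of terms $2^{i/2}\sum\phi_Q$, each with $N\le n2^{-i}$ summands, and $n2^{-i}\le4^{k_j}$ for large $n$. By \eqref{mom} its $L^2$ norm is at most $(\sigma+o(1))\sqrt n$. Letting $m\to\infty$ gives $\|G_n\|_2\le(\sigma+o(1))\sqrt n$. Define $s_n=\min\{\sigma,\|G_n\|_2/\sqrt n\}$, so that $s_n-\|G_n\|_2/\sqrt n\to0$.

\emph{Step 4: normality.} Take any $P_n\in\mathcal P$, and put $n_k=\lfloor n/k-n^{1/4}\rfloor$. Every subsequence has a further subsequence along which, under $P_n$, we have $G_n/\sqrt n\stackrel d\to W$ and $G_{n_k}/\sqrt{n_k}\stackrel d\to W_k$ for each $k$. The $L^q$ bound gives convergence of the first two moments, and $\E|W_k|^q\le C$. Lemma \ref{L1}(ii) gives $|\E G_n|\le n\omega(1/n)=o(\sqrt n)$, so all these limits are centred.

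By Lemma \ref{L1}(ii) and the boundedness of $g$, the variable $G_n$ differs by $o(\sqrt n)$ from a sum of $k$ copies of $G_{n_k}$ computed on intervals separated by $\lfloor n^{1/4}\rfloor$ observations. By mixing, these copies are asymptotically independent. So for every $k$, $W$ has the law of $k^{-1/2}$ times a sum of $k$ independent copies of $W_k$. As $q>2$, Lyapunov's theorem shows that $W$ is centred normal, possibly degenerate. Its variance is $\lim s_n^2(P_n)$. This proves the uniform convergence.

Finally, $\sqrt n\,\omega(l/n)\to0$ for each fixed $l$, hence for some $l_n\to\infty$. Also $\omega(l_n/n)\to0$ whenever $l_n=o(n)$. The claims on contamination follow from Lemma \ref{L1}(iii).
\end{proof}

\section*{Proofs of Section \ref{S34}}

\begin{proof}[Proof of Theorem \ref{T5}]
Take $L_B=\Xi_B$. Here $w_j=w:=(n/l)^{1/q}$ for all $j$, and $d_B=0$ above level $0$. Markov's inequality gives $\PP(B\text{ is bad})\le C|B|w^{-q}$. Using H\"older's inequality at level $0$, we get $\E\zeta_B\le C|B|w^{-q}$ at every level.

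By Lemma \ref{L3} with $\beta=1$, $Y_B$ is at most the sum of $\zeta_Q$ over the descendants $Q$ of $B$. Since $\|e_B\|\le w(Y_B+1/5)$, Lemma \ref{L2} gives, on the clean data,
\[
\max_{k\le n}\|kT_k-\Xi_{[1,k]}\|\le w\,2^{-J}\sum_u\Big(J+1+\sum_{Q\in\mathcal D_u}\zeta_Q\Big).
\]
The right side has mean at most $Cw(J+1)(1+nw^{-q})\le Cwl\log(2n)$. Contamination adds at most $2n\omega(l/n)=2w\sum_j\min\{n2^{-j},l\}\le Cwl\log(2n)$. Finally, $wl=n(l/n)^{1-1/q}$.
\end{proof}

\section*{Proofs of Section \ref{S4}}

\begin{proof}[Proof of Lemma \ref{L1}]
All parts use $\|D_B\|\le\tau_j$ at level $j$. In (i), only levels with $2^j>m$ contribute to the difference. In (ii), the difference comes from blocks that start in $[1,n]$ and end after $n$, and there are at most $\min\{n,2^j\}$ of these at level $j$. In (iii), at most $\min\{n,l2^j\}$ blocks of level $j$ in $[1,n]$ contain an altered observation, and each such $D_B$ changes by at most $2\tau_j$.
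\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Two members of $\mathcal D_u$ are nested or disjoint, and $\mathcal D_u$ contains all singletons. So $\Pi_{u,k}$ is a partition. The level $j$ members of $\mathcal D_u$ inside $[1,k]$ are consecutive. Each of them, except possibly the first and the last, is a half of a member inside $[1,k]$. Hence at most two are maximal.

By induction on \eqref{rec}, $|B|K_B$ is the sum of $|Q|D_Q$ over the descendants $Q$ of $B$. Therefore
\[
\sum_{B\in\Pi_{u,k}}|B|K_B=\sum_{Q\in\mathcal D_u,\ Q\subset[1,k]}|Q|D_Q .
\]
A given block $Q\subset[1,k]$ belongs to $\mathcal D_u$ for a fraction $1/|Q|$ of the values of $u$. Averaging over $u$ gives $kT_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
Write $y=\beta(Y_{B'}+Y_{B''})$ and $x=\||B|M_B-L_B\|/w_j$. We have $|B|M_B-L_B=e_{B'}+e_{B''}-d_B$. Also $\|e_{B'}\|\le w_{j-1}(Y_{B'}+1/5)$, and likewise for $B''$. Thus
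\[
x\le y+\tfrac25+\|d_B\|/w_j .
\]
If $B$ is bad, then $\|D_B\|\le\tau_j$ gives $\|e_B\|/w_j\le x+1\le y+\zeta_B$.

Suppose that $B$ is not bad, so that $x\le y+3/5$. The definition of clipping gives $\|K_B-Z_B\|=(\|M_B-Z_B\|-\tau_j)_+$. Using $\|r_B\|\le w_j/5$ twice,
\[
\|e_B\|/w_j\le\tfrac15+\big(x+\tfrac15-1\big)_+=\max\{\tfrac15,\ x-\tfrac35\}\le\max\{\tfrac15,\ y\}.
\]
Hence either $Y_B=0$ or $Y_B\le y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Lemma \ref{L3} applies with $\beta=2^{\kappa-1}$. Each $Y_B$ is $\F_B$-measurable. Since $\|K_B\|\le A\tau_0$ and $\tau_j\ge2^{-\kappa j}\tau_0$, at level $j$ we have
\begin{equation}\label{crude}
\|Y_B\|_p\le2A\,2^{\kappa j}.
\end{equation}
Let $u_j$ be the supremum of $\|Y_B\|_q$ over blocks of level $j$.

\emph{Two separated blocks.} Let $Y$ and $Y'$ belong to blocks of level $i$ separated by at least $2^i$ observations, and let $\alpha=\alpha(2^i)$. A nonzero value of $Y'$ exceeds $1/5$, so $\PP(Y'>0)\le(5u_i)^q$. For $t>0$,
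\[
\PP(Y>t,\ Y'>t)\le\PP(Y>t)\,(5u_i)^q+\min\{\alpha,\PP(Y>t)\}.
\]
Let $Y^*$ be the decreasing rearrangement of $Y$ on $(0,1)$. By H\"older's inequality,
\[
\int_0^\infty qt^{q-1}\min\{\alpha,\PP(Y>t)\}\,dt=\int_0^\alpha Y^*(v)^q\,dv\le\alpha^{1-q/p}\|Y\|_p^q .
\]
Integrating the previous display against $qt^{q-1}dt$ and using \eqref{crude}, we obtain
\begin{equation}\label{pair}
\|\min\{Y,Y'\}\|_q\le5u_i^2+C_12^{-\nu i},\qquad \nu=a\Big(\frac1q-\frac1p\Big)-\kappa .
\end{equation}
Here $\nu>0$ by \eqref{q}, and $C_1$ depends only on $A,p,q$.

\emph{Contraction over several levels.} By \eqref{q} we can fix $N=2^s$ with $3N^{\kappa-1+1/q}\le1/4$. Let $B$ have level $j\ge s$, and let $Y_1,\dots,Y_N$ belong to its descendants of level $j-s$, in order. Iterating Lemma \ref{L3} gives
\[
Y_B\le N^{\kappa-1}\sum_{m\le N}Y_m+\sum_Q\zeta_Q,
\]
where $Q$ runs over the $N-1$ descendants of level above $j-s$. Separating the largest $Y_m$ and its neighbours from the other terms, we have
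\[
\sum_mY_m\le3\max_mY_m+\sum_{|m-m'|\ge2}\min\{Y_m,Y_{m'}\}.
\]
Since $\|\max_mY_m\|_q\le N^{1/q}u_{j-s}$, inequality \eqref{pair} yields
\begin{equation}\label{contr}
u_j\le\tfrac14u_{j-s}+5N^2u_{j-s}^2+C_1N^22^{-\nu(j-s)}+Nz .
\end{equation}

\emph{Induction.} Put $u_*=1/(20N^2)$. Choose $j_0\ge s$ with $C_1N^22^{-\nu(j_0-s)}\le u_*/4$, and let $z=2^{-j_0-2}u_*$. Lemma \ref{L3} gives $u_0\le z$ and $u_j\le2u_{j-1}+z$. So $u_j\le2^{j+1}z\le u_*$ for $j\le j_0$. If $j>j_0$ and $u_{j-s}\le u_*$, then each of the four terms in \eqref{contr} is at most $u_*/4$. Hence $u_j\le u_*$ for all $j$, and $\|e_B\|_q\le(u_*+1/5)w_j\le w_j$.
\end{proof}

\end{document}
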